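# A counting proof of the splitting and connectivity bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the splitting and connectivity bound (SC-bound) of Vorontsov, Ivahnenko, Botov, Reshetnyak, and Tolstikhin on the probability of overfitting. Each training sample is assigned to a largest classifier that makes the same training errors as the learned one. The samples assigned to a classifier are then counted by products of two binomial coefficients. The argument uses no lemmas, applies directly to every empirical risk minimizer, and gives exactly the original bound. The same count proves the uniform connectivity bound.

## 1 Introduction

Since the work of Vapnik and Chervonenkis (1971), overfitting has been bounded by counting the ways to divide a finite set of objects into a training sample and a test sample. The classical count treats each classifier separately and is usually far too large; see (Bottou, 2015) for an account of how to make it more accurate.

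The SC-bound (Vorontsov et al., 2011, theorem 9) improves it by using two properties of the set of classifiers. *Splitting* discounts a classifier whose errors include all the errors of another one. *Connectivity* discounts a classifier that has neighbors differing from it on a single object.

The bound was derived from the principle of protective and prohibitive subsets, which goes back to the exact formulas of (Vorontsov, 2010) and is also the proof technique of the tutorial (Vorontsov, 2011). It was applied to conjunctive rules in (Vorontsov and Ivahnenko, 2011) and refined in (Vorontsov, Frey, and Sokolov, 2013). The sharpness of combinatorial bounds for threshold rules was studied in (Ishkina and Vorontsov, 2021).

This note proves the bound without that principle. Section 2 fixes the notation. Section 3 proves the SC-bound and its uniform counterpart. Section 4 says which ideas come from the earlier proof and which of its steps are no longer needed.

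## 2 Definitions and notation

We are given a set $\mathbb X$ of $L$ objects and a nonempty set $A$ of classifiers with a binary loss. As in (Vorontsov et al., 2011), no two classifiers err on exactly the same objects. We therefore identify a classifier $a$ with the set $a\subseteq\mathbb X$ of its errors.

**Probability of overfitting.** Fix $0<\ell<L$ and put $k=L-\ell$. A *training sample* $X$ is an $\ell$-element subset of $\mathbb X$, and its complement $\bar X$ is the *test sample*. The *discrepancy* of a classifier is
$$
\delta(a,X)=\frac{|a\cap\bar X|}{k}-\frac{|a\cap X|}{\ell}.
$$
Substituting $|a\cap\bar X|=|a|-|a\cap X|$ gives
$$
\delta(a,X)\geqslant\varepsilon\iff |a\cap X|\leqslant\tfrac{\ell}{L}\bigl(|a|-\varepsilon k\bigr). \tag{1}
$$

A *learning algorithm* $\mu$ returns a classifier $\mu X\in A$ for each training sample $X$. It is an *empirical risk minimizer* (ERM) if $\mu X$ minimizes $|a\cap X|$ over $a\in A$, with ties broken in any way. The *probability of overfitting* $Q_\varepsilon(\mu,\mathbb X)$ is the fraction of the $\binom L\ell$ training samples for which $\delta(\mu X,X)\geqslant\varepsilon$.

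**Hypergeometric distribution.** For integers $0\leqslant M\leqslant N$ and $n$, the left tail $H_N^{n,\,M}$ is defined by
$$
\binom Nn H_N^{n,\,M}(z)=\sum_{0\leqslant s\leqslant z}\binom Ms\binom{N-M}{n-s}. \tag{2}
$$
We put $\binom Nn=0$ unless $0\leqslant n\leqslant N$. For $n$ outside this range the right side of (2) vanishes, and the left side is read as zero.

## 3 Splitting and connectivity bounds

**Characteristics of a classifier.** Three numbers are attached to each $a\in A$:

- its *number of errors* $m=|a|$;
- its *upper connectivity* $q$, the number of objects $x\notin a$ such that $a\cup\{x\}\in A$;
- its *inferiority* $r$, the number of objects $x\in a$ missing from at least one classifier $b\in A$ with $b\subseteq a$.

Thus the classifiers $b\subseteq a$ have exactly $m-r$ objects in common. In the notation of (Vorontsov et al., 2011), $q=|X_a|$ and $r=|X'_a|$.

**SC-bound for empirical risk minimization.**

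**Theorem 1 (SC-bound)** *For every ERM $\mu$ and every $\varepsilon\in[0,1]$,*
$$
Q_\varepsilon(\mu,\mathbb X)\leqslant\sum_{a\in A}\frac{\binom{L-q-r}{\ell-q}}{\binom L\ell}\,
H_{L-q-r}^{\ell-q,\;m-r}\Bigl(\tfrac{\ell}{L}(m-\varepsilon k)\Bigr), \tag{3}
$$
*where $m$, $q$, $r$ are the characteristics of $a$.*

**Proof:** Assign each sample $X$ with $\delta(\mu X,X)\geqslant\varepsilon$ to a largest $a\in A$ such that $a\cap X=\mu X\cap X$. By (1) and $|\mu X|\leqslant|a|=m$, the number $s=|X\cap a|$ is at most $\frac\ell L(m-\varepsilon k)$. Fix $a$ and $s$, and count the possibilities for the two parts of $X$.

*The part $X\cap a$ lies in every classifier $b\subseteq a$*, since otherwise $b$ would make fewer training errors than $\mu X$. This leaves at most $\binom{m-r}{s}$ possibilities.

*The part $X\setminus a$ contains all $q$ objects $x\notin a$ with $a\cup\{x\}\in A$*, since otherwise $a\cup\{x\}$ would be a larger classifier with the same training errors. This leaves at most $\binom{L-m-q}{\ell-s-q}$ possibilities for its other elements.

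Hence the number of samples on which $\mu$ overfits is at most
$$
\sum_{a\in A}\ \sum_{0\leqslant s\leqslant\frac\ell L(m-\varepsilon k)}\binom{m-r}{s}\binom{L-m-q}{\ell-s-q}, \tag{4}
$$
which by definition (2) is $\binom L\ell$ times the right side of (3). ■

Each of the two properties acts on its own factor in (4). Splitting excludes $r$ of the $m$ errors of $a$ from the training sample. Connectivity forces $q$ of the other $L-m$ objects into it. Dropping some of these constraints can only increase the counts, so (3) stays valid when $q$ and $r$ are replaced by smaller nonnegative integers, such as values computed from a part of $A$. The choice $q=r=0$ gives the VC-bound, which therefore dominates (3) term by term.

The proof needs only one property of $\mu$: no classifier's training errors form a proper subset of those of $\mu X$. So it also covers minimization of a weighted empirical risk with arbitrary positive weights.

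**Uniform connectivity bound.** Let $\widetilde Q_\varepsilon(A,\mathbb X)$ be the fraction of training samples with $\max_{a\in A}\delta(a,X)\geqslant\varepsilon$. The *lower connectivity* $d$ of $a$ is the number of objects $x\in a$ such that $a\setminus\{x\}\in A$. A different assignment gives theorem 11 of (Vorontsov et al., 2011).

**Theorem 2 (UC-bound)** *For every $\varepsilon\in[0,1]$,*
$$
\widetilde Q_\varepsilon(A,\mathbb X)\leqslant\sum_{a\in A}\frac{\binom{L-q-d}{\ell-q}}{\binom L\ell}\,
H_{L-q-d}^{\ell-q,\;m-d}\Bigl(\tfrac{\ell}{L}(m-\varepsilon k)\Bigr).
$$

**Proof:** Assign each sample counted by $\widetilde Q_\varepsilon$ to a classifier $a$ of largest discrepancy. By (1), $s=|X\cap a|\leqslant\frac\ell L(m-\varepsilon k)$. The part $X\cap a$ avoids the $d$ objects that can be deleted from $a$, because deleting a training error raises the discrepancy. The part $X\setminus a$ contains the $q$ objects that can be added to $a$, because adding a test error also raises it. Counting the two parts gives (4) with $d$ in place of $r$, and (2) finishes the proof. ■

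## 4 Comparison with the principle of protective and prohibitive subsets

In this section, statement numbers refer to (Vorontsov et al., 2011). The proof given there has four stages:

1. An arbitrary ERM is compared with the *pessimistic* ERM, which breaks ties toward the most test errors (lemma 1).
2. For an abstract algorithm with protective and prohibitive subsets (conjecture 4), the probability of learning each classifier is bounded (lemma 5).
3. This probability is multiplied by the conditional probability of overfitting. The latter comes from the bound for a fixed classifier, applied to the remaining neutral objects with a shifted threshold (theorems 2 and 6).
4. The abstract hypothesis is verified for the pessimistic ERM, and the parameters are evaluated (lemma 7 and corollary 8).

**What is inherited.** The two italicized observations in our proof are versions of the two comparisons in lemma 7, and the choice of a largest classifier plays the part of pessimistic tie-breaking. These ideas, like the bounds themselves, belong to Vorontsov and his coauthors. As we recall, Vorontsov's lecture notes also extend the bound to learning criteria that are monotone in the error set, so we claim no novelty for the remark on weights.

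**What is removed.** The earlier proof gives separate meanings to the weight $\binom{L-q-r}{\ell-q}/\binom L\ell$ and to the tail $H$ in (3), and derives each of them. But the numerator of the weight is the denominator of the tail. After they cancel, what remains is the product rule for $X=(X\cap a)\cup(X\setminus a)$. This removes stages 2 and 3, together with the abstract hypothesis, the neutral objects, and the shifted threshold. Stage 1 is needed only because the weight is to bound the probability of *learning* $a$, which it need not do for a general ERM. We assign samples to classifiers that $\mu$ need not return, so no two algorithms have to be compared.

The direct count also avoids a faulty step in stage 3. The proof of theorem 6 equates the probability of overfitting given $\mu X=a$ with the tail $H$, and this can fail even as an upper bound. Take $\mathbb X=\{x_1,x_2\}$, $\ell=k=1$, $\varepsilon=1$, and $A=\{\{x_1\},\{x_2\}\}$. The unique ERM always returns the classifier that errs on the test object, so the conditional probability is $1$. Here $m=1$ and $q=r=0$, so the tail is $H_2^{1,\,1}(0)=\frac12$. The step can be repaired by bounding joint probabilities, as we recall is done in the lecture notes. The repaired proof still passes through the reduction, the abstract principle, and its verification.

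We have compared proofs line by line only with (Vorontsov et al., 2011). Our descriptions of the other works rest on their abstracts and outlines, or on memory.

## 5 Conclusion

The SC-bound follows from one assignment and one count. Each sample goes to a largest classifier with the same training errors as the learned one. Minimality of the empirical risk then restricts the sample inside the error set of that classifier, and maximality of the classifier restricts it outside. Assigning the sample to a classifier of largest discrepancy gives the UC-bound in the same way.

## References

L. Bottou. Making Vapnik–Chervonenkis bounds accurate. In *Measures of Complexity: Festschrift for Alexey Chervonenkis*. Springer, 2015.

Sh. Kh. Ishkina and K. V. Vorontsov. Sharpness estimation of combinatorial generalization ability bounds for threshold decision rules. *Avtomatika i Telemekhanika*, no. 5, 2021.

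V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3):269–285, 2010.

K. V. Vorontsov. Recent advances on generalization bounds. Part II: Combinatorial bounds. Tutorial at PReMI'11, Moscow, 2011.

K. V. Vorontsov. *Theory of reliability of learning from examples.* Lecture notes, in Russian.

K. V. Vorontsov, A. I. Frey, and E. A. Sokolov. Computable combinatorial overfitting bounds. *Machine Learning and Data Analysis*, 2013.

K. V. Vorontsov and A. A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. In *4th International Conference on Pattern Recognition and Machine Intelligence (PReMI'11)*, 2011.

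K. V. Vorontsov, A. A. Ivahnenko, P. V. Botov, I. M. Reshetnyak, and I. O. Tolstikhin. Combinatorial generalization bounds. Manuscript, 2011.
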